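# Lower Bounds for the Inference of Accurate DTDs from XML Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bex, Neven, Schwentick and Tuyls infer a single occurrence regular expression (SORE) by learning an automaton and repairing it into an expression. We ask whether an efficient algorithm can return an expression that is also accurate under every distribution of the data. For SOREs over $n$ symbols, strings of length at most $n^2$ and error $1/n$, an automaton can be learned in polynomial time. Assuming the randomized Exponential Time Hypothesis, we show that learning a regular expression takes time $n^{\Theta(\log n)}$. Learning a deterministic regular expression, as DTDs require, takes time $2^{n^{1\pm o(1)}}$. The lower bounds allow negative examples and any number of occurrences of a symbol in the output. The first already holds for targets $a_1?\cdots a_n?$, and the second for a small constant error. Polynomial time is excluded in both cases unless NP = RP. For learners that see only positive examples, we obtain unconditional lower bounds on the size of the output.

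## 1. INTRODUCTION

### 1.1 Motivation

Inferring a Document Type Definition (DTD) means finding, for each element name, a regular expression (RE) for its sequences of children. Bex et al. [6] observed that almost all such expressions in practice are SOREs, in which no symbol occurs twice. Most even belong to the subclass of chain regular expressions (CHAREs).

Their algorithm iDTD records the 2-grams of the sample in a single occurrence automaton (SOA) and rewrites it into a SORE. If the sample misses some 2-grams of the target, the rewriting can get stuck, and iDTD adds edges until it can proceed.

The automaton comes with a strong guarantee. It accepts no invalid string, and after polynomially many examples it accepts most valid ones. The repaired expression has no such guarantee, since an added edge may be wrong.

One might hope to restore the guarantee by better repair rules, by letting symbols occur several times, or by supplying invalid documents as counterexamples. We show that, unless NP = RP, all of these together do not suffice for a polynomial-time algorithm. The obstacle is not that small expressions fail to exist: the target itself is a perfect answer of linear size.

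### 1.2 Problem setting

We use the PAC model [24]. A **learner** is given an alphabet of $n\ge2$ symbols, a length bound $m$, and an error bound $\varepsilon\le 1/2$. It draws independent strings from an unknown distribution on strings of length at most $m$. Each is labeled positive or negative by an unknown target. With probability at least $2/3$, the learner must output a hypothesis whose **error**, the probability of disagreeing with a fresh label, is at most $\varepsilon$.

A **positive learner** has the same goal but draws only from the distribution conditioned on a positive label.

We consider two classes of targets:

1. all SOREs;
2. the **optional sequences** $a_1?a_2?\cdots a_n?$, where $a_1,\dots,a_n$ is an ordering of the alphabet. These are CHAREs, and hence SOREs.

Table 1 gives the resulting complexities.

| Output | Sufficient time | Insufficient time |
|---|---|---|
| automaton | $n^{O(1)}$ (known) | |
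| regular expression | $n^{O(\log n)}$ | $n^{(\log n)/2116}$ |
| deterministic regular expression | $2^{O(n\log n)}$ | $2^{n/\log^{\kappa}n}$ |

**Table 1:** Learning SOREs with $m=n^2$ and $\varepsilon=1/n$. The last column assumes the randomized Exponential Time Hypothesis (rETH), and $\kappa$ is a constant.

### 1.3 Approach

Both lower bounds encode a Boolean formula. A string has one block per variable, and a block can be damaged by edits of two types. A target can detect either type, and its choice is the truth value of the variable. An automaton detects both types and so need not choose. The main work is to show that a small expression must choose.

#### 1.3.1 Arbitrary expressions

Every run of an expression on a block of length about $\ell$ visits $\log\ell$ states that have a short joint description. If the expression detects every edit of the block, each of these states reveals one digit of the block. A counting argument shows that this happens for very few blocks.

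#### 1.3.2 Deterministic expressions

Here positive strings may stop at any point. If a deterministic expression handles the next four symbols without a local mistake, its run branches into two disjoint subexpressions. It cannot leave them before the block ends. In an expression $h$, this can happen only $\log|h|$ times per block on average.

### 1.4 Outline and Contributions

1. We give the upper bounds of Table 1 by standard techniques. For constant error, an RE can be learned in polynomial time from positive examples. (Section 4)
2. We prove that learning optional sequences by REs with error $1/n$ needs superpolynomial time unless NP = RP. Under rETH, even learners with time $2^{n^{1/24}}$ need output size $n^{\Omega(\log n)}$. (Section 6)
3. We prove that learning SOREs by deterministic REs with a small constant error needs superpolynomial time unless NP = RP. Under rETH, exhaustive search is optimal up to a polylogarithmic factor in the exponent. (Section 7)
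4. For positive learners, we prove size bounds that need no complexity assumption. We also derive a hardness result for fitting an RE to a labeled sample. (Section 8)

Section 3 contains the definitions, and Section 5 the part shared by the two reductions.

## 2. RELATED WORK

**DTD inference.** The approach of [6] has been extended to expressions with boundedly many occurrences of each symbol [5]. Freydenberger and Kötzing [14] compute inclusion-minimal SOREs and CHAREs for a sample in polynomial time. Approximation by deterministic expressions is studied in [4]. These results concern identification from sufficiently rich samples, or minimality under inclusion. They are compatible with ours, because our distributions never reveal all 2-grams of the target.

**Hardness of learning.** Finding small consistent automata or expressions is hard [2, 22]. DFAs are not properly PAC learnable unless NP = RP [9]. Attias et al. [3] show, under average-case assumptions, that general REs are hard to learn with any hypothesis class. These results use richer targets than SOREs. Indeed, no hardness argument that also applies to automata as hypotheses can work for SOREs.

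Pitt and Valiant [21] showed that the form of the hypothesis can determine learnability. Alekhnovich et al. [1] proved hardness for DNF hypotheses of any polynomial size. We know of no earlier lower bound for learning SOREs or CHAREs by unrestricted expressions or by arbitrary deterministic ones.

**Automata to RE translation.** Translation can cost exponential size [12], and $n^{\Theta(\log n)}$ for finite languages [13, 18]. Deterministic expressions have further limitations [8, 20]. These bounds concern the exact definition of a fixed language. We need bounds for every expression that is approximately right.

The closest construction is due to Gelade and Neven [16]. They intersect two SOREs that check alternate junctions of a path, and we borrow this idea in Section 6. That section also uses a logarithmic-depth decomposition of an expression, as in Gruber and Holzer [17]. Its counting argument is related to the log-product method [10] and to Rossman's average-case formula bounds [23]. Section 7 uses the fact that all last positions of a subexpression share their exits, which underlies the orbit property of [8].

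## 3. DEFINITIONS

Logarithms are binary, and $\lambda$ is the empty string. **Regular expressions** are built from symbols by concatenation, $+$, $?$, ${}^+$ and ${}^*$. We also admit $\emptyset$ and $\lambda$ as entire expressions. Inside a larger expression they are eliminated by the usual identities. The **size** $|h|$ is the number of nodes in the syntax tree. A learner's running time bounds the size of its output.

A **position** is an occurrence of a symbol. For a subexpression $e$, the sets $\mathrm{first}(e)$ and $\mathrm{last}(e)$ contain the positions that can begin and end a match of $e$. We write $p\to p'$ if there is

- a subexpression $fg$ with $p\in\mathrm{last}(f)$ and $p'\in\mathrm{first}(g)$, or
- a subexpression $f^*$ or $f^+$ with $p\in\mathrm{last}(f)$ and $p'\in\mathrm{first}(f)$.

This subexpression is a **witness** of the transition. The Glushkov automaton of $h$ has these transitions, together with transitions from a start state to $\mathrm{first}(h)$. Its **final** positions are those in $\mathrm{last}(h)$. The expression is **deterministic** if this automaton is [8].

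An **SOA** consists of a set $I$ of initial symbols, a set $F$ of final symbols, a set $E$ of 2-grams, and a flag for accepting $\lambda$. It accepts the nonempty strings that start in $I$, end in $F$, and have all their 2-grams in $E$. Every SORE is equivalent to an SOA [6].

We use three standard ingredients.

- **Occam's razor** [7]. Let $H$ be a finite hypothesis class. With probability at least $1-\delta$, every member of $H$ consistent with $\varepsilon^{-1}\ln(|H|/\delta)$ or more random examples has error at most $\varepsilon$.
- **rETH** asserts that, for some $\gamma>0$, no bounded-error algorithm solves 3SAT on $N$ variables in time $O(2^{\gamma N})$. By sparsification [19], it excludes time $2^{o(z)}$ for formulas with $z$ clauses.
- **The quasi-linear PCP theorem** [11]. There are constants $\alpha_0,\kappa_0>0$ and a polynomial-time map with the following properties. It sends 3CNF formulas with $z$ clauses to 3CNF formulas with $O(z\log^{\kappa_0}z)$ variables and clauses. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment falsifies at least a fraction $\alpha_0$ of the new clauses.

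Every clause has one, two or three literals, on distinct variables.

## 4. UPPER BOUNDS

THEOREM 1. *SOREs can be learned*

*(a) by SOAs in time polynomial in $n$, $m$ and $1/\varepsilon$;*

*(b) by REs in time $m^{O(1)}n^{O(\log(1/\varepsilon))}$;*

*(c) by SOREs, and hence by deterministic REs, in time $2^{O(n\log n)}(m/\varepsilon)^{O(1)}$.*

*Positive learners suffice in (a) and (b). The output in (b) has size $n^{O(\log(1/\varepsilon))}$.*

PROOF. (a) Take the least SOA $A$ accepting the positive examples. This is the algorithm 2T-INF [15, 6]. Its language is contained in that of the target, so it errs on no negative string. There are $2^{(n+1)^2}$ SOAs. Hence $O(n^2/\varepsilon)$ examples give error at most $\varepsilon/2$ with probability at least $5/6$.

(b) Let $P_j(a,b)$ describe the strings of length $j$ from $a$ to $b$ whose 2-grams lie in $E$. For $j\ge2$, the usual halving construction (cf. [13]) is
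$$P_j(a,b)=\sum_{cd\in E}P_{\lfloor j/2\rfloor}(a,c)\,P_{\lceil j/2\rceil}(d,b).$$
It has size $n^{O(\log j)}$. Write $P_j(X,Y)$ for the sum over $a\in X$ and $b\in Y$.

Put $K=\lceil12/\varepsilon\rceil$, choose $o\in\{1,\dots,K\}$ uniformly, and output
$$h_o=\sum_{j=1}^{o}P_j(I,F)\;+\;P_o(I,\Sigma)\,P_K(\Sigma,\Sigma)^*\sum_{j=1}^{K}P_j(\Sigma,F).$$
Here $\Sigma$ is the alphabet, and $h_o$ is made optional if $A$ accepts $\lambda$.

This expression performs all checks of $A$, except on 2-grams starting at an index congruent to $o$ modulo $K$. So it accepts all of $L(A)$, and any other string is accepted for at most one value of $o$. The expected additional error is at most $1/K$. By Markov's inequality, it exceeds $\varepsilon/2$ with probability at most $1/6$.

(c) Collapsing consecutive unary operators leaves $2^{O(n\log n)}$ SOREs. Search them for one consistent with $O(n\log n/\varepsilon)$ examples. $\square$

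## 5. FROM FORMULAS TO EXAMPLES

A **gadget** consists of a finite set of strings called **blocks**, a nonempty set of **edits** of each type $\beta\in\{0,1\}$ for every block, and two SOREs $r^0,r^1$. We require that $r^\beta$ accepts every prefix of every block, including $\lambda$. It must also reject every block that has undergone an edit of type $\beta$.

Let $\varphi$ be a formula with variables $1,\dots,N$. Take $N$ copies of the gadget over disjoint alphabets. A **full string** is a concatenation $w=B_1\cdots B_N$ with one block from each copy. In a random full string, the blocks are independent and uniform.

A clause **prescribes** type 1 for a variable occurring positively in it, and type 0 for a variable occurring negatively. To draw a **damaged string**, choose a random full string and a uniform clause. For each variable of the clause, apply to its block an independent uniform edit of the prescribed type.

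PROPOSITION 1. *(a) If $\sigma$ satisfies $\varphi$, then the SORE $r_1^{\sigma_1}\cdots r_N^{\sigma_N}$ accepts all prefixes of full strings and rejects all damaged strings.*

*(b) Let $\tau\in\{0,1\}^N$. A clause falsified by the assignment $1-\tau$ prescribes type $\tau_i$ for each of its variables $i$.*

PROOF. Prefixes are accepted because each factor accepts all prefixes of its blocks. A clause is satisfied by $\sigma$ exactly when it prescribes type $\sigma_i$ for one of its variables $i$. This gives (b). It also shows that every damaged string has a block rejected by the corresponding factor. As the alphabets are disjoint, the whole string is rejected. $\square$

We label prefixes of full strings positive and damaged strings negative. Such examples can be generated without knowing whether $\varphi$ is satisfiable.

Suppose that, for unsatisfiable $\varphi$, every permitted hypothesis of size at most $s$ has error greater than $2\varepsilon$. Then a learner with time bound $T$ yields the following test.

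**Algorithm 1** TEST

1. Run the learner for at most $T$ steps on the generated examples.
2. Reject unless it returns a hypothesis of the permitted kind and of size at most $s$.
3. Estimate the error from $O(1/\varepsilon^2)$ fresh examples. Accept if the estimate is at most $3\varepsilon/2$.

By Proposition 1(a) and Hoeffding's inequality, TEST decides satisfiability with bounded error. For our gadgets, its time is polynomial in $T$, $n$, $m$, $|\varphi|$ and $1/\varepsilon$. Recall also that NP $\subseteq$ BPP implies NP = RP, by self-reducibility.

## 6. INFERRING REGULAR EXPRESSIONS

Let $t\ge8$, $\ell=2^t$ and $k=\ell^3$. The gadget has symbols $[j;x,y]$, with **layer** $j\in\{0,\dots,\ell\}$ and **digits** $x,y\in\{1,\dots,k\}$. Its $k^{\ell+2}$ blocks are the strings
$$[0;x_0,x_1]\,[1;x_1,x_2]\cdots[\ell;x_\ell,x_{\ell+1}].$$

For $1\le j\le\ell$, **junction** $j$ lies between layers $j-1$ and $j$. It has a copy of $x_j$ on either side. An edit at this junction overwrites the left copy by $y$ and the right copy by $y'$, for some $y>y'$. Its type is $j\bmod2$. A block has at most $\ell k^2=\ell^7$ edits.

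EXAMPLE 1. With only two digits, list the symbols of layers 0 and 1 in four groups:
$$[0;\cdot,1],\qquad[1;1,\cdot],\qquad[0;\cdot,2],\qquad[1;2,\cdot].$$
An intact junction respects this order, whereas the edited junction $[0;\cdot,2][1;1,\cdot]$ violates it.

In general, to define $r^\beta$, pair layers $j-1$ and $j$ for every junction $j\equiv\beta\pmod2$. Arrange the pairs and the unpaired layers by increasing layer. Within a pair, for $x=1,\dots,k$ in turn, list all symbols $[j-1;\cdot,x]$ and then all symbols $[j;x,\cdot]$. Break remaining ties arbitrarily.

Let $r^\beta$ be the optional sequence for this order. Blocks are increasing, and an edit of type $\beta$ creates a descent. So we have a gadget.

Let $D_\varphi$ produce a random full string or a random damaged string, each with probability $1/2$.

PROPOSITION 2. *Let $\varphi$ be unsatisfiable, with at most $\ell$ variables and at most $\ell$ clauses. Every RE $h$ with $|h|\le2^{t^2/4}$ has error at least $\ell^{-22}/4$ on $D_\varphi$.*

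PROOF. We may assume that the error is at most $1/8$. Then $h$ accepts at least $3/4$ of the full strings.

Build the Thompson automaton of $h$, with empty moves, using three states per syntax node. These are an entry state, an exit state, and a middle state through which a concatenation passes from its left child to its right child. Every transition then stays within a node or joins a parent and a child. Hence the nodes visited by any path form a connected part of the syntax tree.

Form the centroid tree of the syntax tree. Its root is a node whose removal leaves components of at most half the size, and its subtrees are obtained recursively from those components. A **branch** is a root-to-leaf path of the centroid tree. There are at most $|h|$ branches, and each carries at most
$$3(\log|h|+1)\le3(t^2/4+1)\le\ell$$
states. Every connected set of syntax nodes contains a centroid ancestor of all its members, namely the member removed first.

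Consider a path that reads a block. It visits a state **at junction $j$** if it does so after reading exactly $j$ symbols.

CLAIM 1. *There are $t$ distinct junctions, and a state visited at each, such that these states lie on one branch.*

We show by induction that any interval of $2^i$ junctions contains $i$ such junctions. The case $i=0$ is trivial. For $i>0$, the nodes visited during the interval form a connected set. Choose among them a centroid ancestor of all the others, and a junction at which it is visited. One half of the interval avoids this junction. Induction gives $i-1$ junctions in that half. Their nodes are equal to or below the chosen node, so it can be added. This proves the claim.

For states $p,p'$, let $L_{p,p'}$ be the set of strings leading from $p$ to $p'$. A block is **rigid** for $(p,p')$ if it lies in $L_{p,p'}$ but none of its edited versions does.

CLAIM 2. *In each copy of the gadget, at most $|h|\,\ell^{2t}k^{\ell+2-t}$ blocks are rigid for $(p,p')$.*

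For every rigid block, fix a path from $p$ to $p'$ and apply Claim 1. Encode the block by

- the branch;
- the $t$ selected junctions, each with its state on that branch;
- the digits at the other $\ell+2-t$ indices.

The stated bound counts these codes, so it suffices to show that the encoding is injective.

Suppose distinct rigid blocks $B,B'$ have the same code. Let $j$ be the first index at which their digits differ. By symmetry, assume $x_j>x'_j$. Then $j$ is a selected junction, and both paths visit the same state there. So the first $j$ symbols of $B$, followed by the remaining symbols of $B'$, form a string in $L_{p,p'}$. By the choice of $j$, this string is $B'$ with the left copy of $x'_j$ replaced by $x_j$. That is an edit of $B'$, contradicting rigidity. This proves the claim.

There are at most $9|h|^2$ pairs of states and at most $\ell$ blocks in a full string. The probability that some block of a random full string is rigid for some pair is therefore at most
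$$9\ell\,|h|^3(\ell^2/k)^t\le9\cdot2^{\,t-t^2/4}<1/4.$$
So at least half of the full strings are accepted and have no rigid block.

Fix such a string and an accepting path. Split the path at states $p_0,\dots,p_N$ so that the part from $p_{i-1}$ to $p_i$ reads block $i$. Each block $i$ has an edited version in $L_{p_{i-1},p_i}$. Choose one, and call its type $\tau_i$. Any subset of these edits can be applied together, and the string remains accepted.

The assignment $1-\tau$ falsifies some clause. By Proposition 1(b), this clause prescribes the types of the chosen edits. When our string is damaged, that clause and those edits are selected with probability at least $\ell^{-1}(\ell^{-7})^3$. The error is thus at least $\frac12\cdot\frac12\cdot\ell^{-22}$. $\square$

THEOREM 2. *Consider learners for optional sequences over $n$ symbols, with $m=n$ and $\varepsilon=1/n$, that output arbitrary REs.*

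*(a) Unless NP = RP, none runs in polynomial time.*

*(b) Under rETH, none runs in time $2^{n^{1/24}}$ with output size at most $n^{(\log n)/2116}$ for all large $n$. In particular, none runs in time $n^{(\log n)/2116}$.*

PROOF. Given a 3CNF formula with $z$ clauses, choose a sufficiently large power of two $\ell=O(z)$ that bounds its numbers of variables and clauses. Add unused symbols until $n=\ell^{23}$.

If the formula is satisfiable, append the unused symbols as optional factors to the target of Proposition 1(a). This gives an optional sequence that agrees with all labels.

Otherwise, by Proposition 2, every RE of size at most $2^{t^2/4}=n^{(\log n)/2116}$ has error at least $\ell/(4n)>2/n$.

So TEST decides 3SAT. It takes polynomial time in (a), and time $2^{O(z^{23/24})}$ in (b). $\square$

## 7. INFERRING DETERMINISTIC EXPRESSIONS

For constant error, Theorem 1(b) finds an RE in polynomial time. That expression has to guess where the last segment of the string begins. We now exploit the fact that a deterministic expression cannot guess.

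EXAMPLE 2. The prefixes of strings in $(ab+cd)^*$ are described by $(ab+cd)^*(a+c)?$, which is not deterministic. The deterministic expression $(ab?+cd?)^*$ wrongly accepts $aa$. An expression beginning with $(a+c)(b+d)$ wrongly allows $ad$. A tree of all prefixes up to a given length makes neither mistake, but doubles in size with every pair of symbols.

### 7.1 The gadget

Let $\Gamma=\{a,b,c,d\}$. The **legal** 2-grams over $\Gamma$ are $ab,cd,ba,bc,da,dc$. The other ten are **illegal**. An illegal 2-gram has type 0 if it ends in $b$ or $d$, and type 1 otherwise. Put
$$r^0=\#?\,(ab?+cd?)^*,\qquad r^1=\big((\#+b+d)(a+c)?\big)^*.$$
No string in $L(r^\beta)$ contains an illegal 2-gram of type $\beta$.

For an integer $\ell\ge1$, the blocks are the strings $\#z_1\cdots z_{\ell+1}$ with $z_j\in\{ab,cd\}$. Both expressions accept all their prefixes. A block has $\ell$ **cuts**, one after $\#z_1\cdots z_j$ for each $0\le j<\ell$.

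Let $U$ be the set of the twelve nonempty prefixes of strings in $\{ab,cd\}^2$. An edit is specified by a cut, the string $v$ formed by the next one to four symbols, and a string $u\in U$. Let $y$ be the last symbol of $v$. The edit replaces $v$ by $uy$, and is allowed only if $uy$ ends in an illegal 2-gram. Its type is the type of that 2-gram.

A block has at most $48\ell$ edits. Both types occur: take $|v|=2$ and $u=ab$, or $|v|=1$ and $u=a$. So this is a gadget.

### 7.2 Branching

Fix a deterministic expression $h$, whose alphabet may be larger than $\Gamma$. We need two properties of its subexpressions $e$.

- **(Exit)** If $p\to p'$ with $p$ inside $e$ and $p'$ outside, then every final position inside $e$ has a transition to $p'$.
- **(Entry)** If $p\to p'$ with $p$ outside $e$ and $p'$ inside, then $p'\in\mathrm{first}(e)$.

To see these, let $f$ contain $e$. By induction on the syntax, the part of $\mathrm{last}(f)$ inside $e$ is either empty or equal to $\mathrm{last}(e)$. The same holds for first sets. In particular, every final position inside $e$ belongs to $\mathrm{last}(e)$. The witness of a transition into or out of $e$ is a proper ancestor of $e$. Taking for $f$ its child that contains $e$ gives both properties.

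Let $\mathrm{pos}(x)$ be the position reached on a nonempty string $x$, if there is one. Call $x$

- **incomplete** if $xu\notin L(h)$ for some $u\in U$;
- **faulty** if it is not incomplete, and $\mathrm{pos}(xu)\to\mathrm{pos}(xv)$ for some $u,v\in U$ whose last symbols form an illegal 2-gram;
- **clean** otherwise.

Let $R(x)$ be the set of all defined positions $\mathrm{pos}(xy)$ with $y\in\Gamma^*$.

PROPOSITION 3. *If $x$ is clean, then $R(xab)$ and $R(xcd)$ are nonempty disjoint subsets of $R(x)$.*

PROOF. Only disjointness needs proof. Put $P=\{\mathrm{pos}(xu):u\in U\}$. All positions of $P$ are final, and no transition within $P$ is illegal. Write
$$q=\mathrm{pos}(x),\quad p_a=\mathrm{pos}(xa),\quad p_b=\mathrm{pos}(xab),\quad p_c=\mathrm{pos}(xc),\quad p_d=\mathrm{pos}(xcd).$$
Call a subexpression **closed** if no transition leads from it to an outside position with a label in $\Gamma$.

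CLAIM 3. *A subexpression $e$ containing one of the pairs $(p_a,p_b)$, $(p_c,p_d)$ or $(p_a,p_c)$ is closed.*

Call the pair $(p,p')$. No symbol can legally follow both of its labels.

Suppose a transition leaves $e$ for a position labeled $y\in\Gamma$. Each of $a$ and $c$ extends to a longer string of $U$ ending in $y$. For $a$, one of $ab,aba,abc,abcd$ will do, and $c$ is symmetric. Follow this extension from $p$. The run stays in $P$.

This run must leave $e$. Indeed, if it is still inside $e$ before the last symbol, then (Exit) and determinism force it out on that symbol. Let $p''\in P$ be its first position outside $e$. By (Exit), both $p\to p''$ and $p'\to p''$. One of these transitions is illegal, a contradiction. This proves the claim.

Consider a witness of $p_a\to p_b$. It cannot be an iteration $f^*$ or $f^+$. Otherwise the final position $p_b$ would lie in both $\mathrm{first}(f)$ and $\mathrm{last}(f)$, giving the illegal transition $p_b\to p_b$. So the witness is a concatenation $e_a=fg$, with $p_a\in\mathrm{last}(f)$ and $p_b\in\mathrm{first}(g)$.

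We show that $p_c$ lies outside $e_a$.

- If $p_c$ is in $f$, then $f$ is closed by Claim 3. But $p_a\to p_b$ leaves $f$.
- If $p_c$ and $q$ are both in $g$, then $q\to p_a$ leaves $g$. By (Exit), $p_c\to p_a$, which is illegal.
- If $p_c$ is in $g$ and $q$ is not, then $p_c\in\mathrm{first}(g)$ by (Entry). Hence $p_a\to p_c$, which is illegal.

Symmetrically, a witness $e_c$ of $p_c\to p_d$ does not contain $p_a$. Neither of $e_a,e_c$ contains the other, so they are disjoint. Both are closed by Claim 3. Thus $R(xab)$ lies in $e_a$, and $R(xcd)$ lies in $e_c$. $\square$

### 7.3 The lower bound

We identify a cut in a full string with the prefix that ends there. For cuts in block $i$, the preceding definitions refer to the $i$-th copy of $\Gamma$.

Let $D'_\varphi$ produce each of the following with probability $1/3$:

1. A random full string.
2. A string $xu$, obtained as follows. Choose a random full string, a uniform clause, and a uniform variable of that clause. Let $x$ be a uniform cut in the block of this variable, and let $u\in U$ be uniform.
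3. A random damaged string.

Strings of the first two kinds are prefixes of full strings, and hence positive.

PROPOSITION 4. *Suppose every assignment falsifies at least a fraction $\alpha>0$ of the clauses of $\varphi$, and let $\ell\ge1600/\alpha$. Every deterministic RE $h$ with $|h|\le2^{\alpha\ell/400}$ has error greater than $10^{-11}\alpha$ on $D'_\varphi$.*

PROOF. Suppose the error is $\eta\le10^{-11}\alpha$. Choose a random full string $w$, a uniform clause $C$, and a uniform variable $i$ of $C$.

An edit at a cut $x$, replacing $v$ by $uy$, is **invisible** if $\mathrm{pos}(xuy)$ and $\mathrm{pos}(xv)$ are defined and equal. Invisible edits in distinct blocks can be applied together without affecting acceptance. A block of $w$ is **rich** if it has at least $\ell/16$ invisible edits.

CLAIM 4. *Block $i$ fails to be rich with probability at most $576\eta+(16\log|h|+64)/\ell$.*

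We treat the three kinds of cuts in turn.

*Incomplete cuts.* At such a cut, an example of the second kind is misclassified with probability at least $1/12$. So the expected number of incomplete cuts in block $i$ is at most $36\eta\ell$.

*Clean cuts.* Put $\Phi(x)=\log\max(1,|R(x)|)$. Within the block, $\Phi$ never increases and stays between $0$ and $\log|h|$. At a clean cut, Proposition 3 and concavity of the logarithm give
$$\tfrac12\big(\Phi(xab)+\Phi(xcd)\big)\le\Phi(x)-1.$$
The next pair is uniform and independent of $x$. So the expected number of clean cuts is at most $\log|h|$.

By Markov's inequality, more than $\ell/16$ cuts are incomplete or clean with probability at most $576\eta+16\log|h|/\ell$.

*Faulty cuts.* Assign to every possible cut $x$ a string $v^*(x)\in\{ab,cd\}^2$, depending only on $x$. If $x$ is faulty, choose $u,v$ as in the definition and let $v^*(x)$ begin with $v$. Call a cut **lucky** if $w$ continues with $v^*(x)$. By determinism, every lucky faulty cut has an invisible edit.

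Given its prefix, a cut is lucky with probability $1/4$. Whether it is lucky is determined by the prefix two cuts later. Hence these events are pairwise independent for nonadjacent cuts. The number of lucky cuts therefore has mean $\ell/4$ and variance at most $3\ell\cdot\frac3{16}<\ell$. By Chebyshev's inequality, it is below $\ell/8$ with probability at most $64/\ell$.

Outside these two exceptional events, at least $\ell/8-\ell/16$ cuts are both lucky and faulty. This proves the claim.

For each block $j$ of $w$, let $\tau_j$ be a type that accounts for at least half of its invisible edits. This choice depends only on $w$. So $C$ is falsified by $1-\tau$ with probability at least $\alpha$.

The string $w$ is rejected with probability at most $3\eta$. Since $C$ has at most three variables, the probability that one of its blocks is not rich is at most three times the bound of Claim 4. Thus, with probability at least
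$$\alpha-1731\eta-\frac{48\log|h|+192}{\ell}\;\ge\;\alpha-1731\eta-0.24\alpha\;\ge\;\frac\alpha2,$$
the string $w$ is accepted, $C$ is falsified by $1-\tau$, and all blocks of $C$ are rich.

In that event, $C$ prescribes type $\tau_j$ for each of its blocks $j$, by Proposition 1(b). Each of these blocks has at least $\ell/32$ invisible edits of that type, among at most $48\ell$ edits. So each random edit is invisible with probability at least $1/1536$, independently of the others. If all are invisible, the damaged string is accepted. Therefore
$$\eta\ge\frac13\cdot\frac\alpha2\cdot1536^{-3}>10^{-11}\alpha,$$
a contradiction. $\square$

THEOREM 3. *There are constants $\varepsilon_0,\kappa>0$ with the following property. Consider learners for SOREs over $n$ symbols, with $m=n^2$ and error $\varepsilon_0$, that output deterministic REs.*

*(a) Unless NP = RP, none runs in polynomial time.*

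*(b) Under rETH, none runs in time $2^{n/\log^\kappa n}$ for all large $n$.*

PROOF. Put $\varepsilon_0=10^{-11}\alpha_0/2$ and $\kappa=\kappa_0+1$. Given a 3CNF formula with $z$ clauses, apply the PCP theorem. Add unused variables so that the resulting formula $\varphi$ has $N=\Theta(z\log^{\kappa_0}z)$ variables, with $N\ge1600/\alpha_0$.

Use $D'_\varphi$ with $\ell=N$. Then $n=5N$, and all strings have length at most $N(2N+7)\le n^2$.

If the original formula is satisfiable, a SORE agrees with all labels. Otherwise, by Proposition 4, every deterministic RE of size at most $s=2^{\alpha_0N/400}$ has error greater than $2\varepsilon_0$.

For large $z$, both time bounds in the theorem are below $s$, so the learner's output meets the size limit. Hence TEST decides 3SAT. It takes polynomial time in (a), and time $2^{O(z/\log z)}$ in (b). $\square$

A learner for longer strings or smaller error also solves the problems of Theorems 2 and 3. This completes Table 1.

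## 8. EXTENSIONS

**Positive examples.** In the setting of [6], only valid documents are available. Here the complexity assumptions can be dropped.

THEOREM 4. *Allow a positive learner unlimited time and examples.*

*(a) For infinitely many $n$, the following holds. If it learns optional sequences by REs with $m=n$ and $\varepsilon=1/n$, then on some instance its output has size greater than $n^{(\log n)/2116}$ with probability at least $1/3$.*

*(b) Suppose it learns the two five-symbol SOREs $r^0,r^1$ of Section 7 by deterministic REs, with $\varepsilon=10^{-12}$. Then for all large $m$, on some instance its output has size $2^{\Omega(m)}$ with probability at least $1/3$.*

PROOF. Take one variable $X$ and the formulas $X$ and $\neg X$. Use the distributions of Section 6 for (a), and those of Section 7 for (b). Both formulas are satisfiable, and their distributions have the same positive part.

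The learner's output thus has the same distribution on both instances. With probability at least $1/3$, it has error at most $\varepsilon$ on both. It then has error at most $\varepsilon$ on their average, which is the distribution for $X\wedge\neg X$.

For (a), apply Proposition 2 with the alphabet padded to $n=\ell^{23}$. For (b), apply Proposition 4 with $\alpha=1/2$ and $\ell=\lfloor(m-7)/2\rfloor$. $\square$

Both bounds are tight up to the constant in the exponent. For (a), this is Theorem 1(b). For (b), the prefix tree of the strings of length at most $m$ accepted by the inferred SOA gives a deterministic RE of size $2^{O(m)}$.

**Fitting a sample.** Given $s$ consistently labeled strings of length at most $n$, the disjunction of the positive ones is a consistent RE of size $O(ns)$. No polynomial-time algorithm improves the exponent of $s$, unless NP = RP.

COROLLARY 1. *Fix $\mu>0$ and $0\le\theta<1$. Unless NP = RP, no polynomial-time algorithm finds a consistent RE of size at most $n^\mu s^\theta$ for every sample of $s$ labeled strings of length at most $n$ that is consistent with an optional sequence over $n$ symbols.*

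PROOF. The logarithm of the number of such REs is $O(n^\mu s^\theta\log n)$. By Occam's razor, some $s$ polynomial in $n$ guarantees error at most $1/n$ with probability at least $2/3$. This contradicts Theorem 2(a). $\square$

## 9. DISCUSSION

Under rETH, the same targets take polynomial, quasi-polynomial or nearly exponential time to learn, according to whether the output is an automaton, an RE or a deterministic RE. Unless NP = RP, no polynomial-time successor of iDTD can retain the distribution-free accuracy of its intermediate automaton. This holds already for a single content model.

These are worst-case bounds, and they do not conflict with good performance on real corpora. The constant $\varepsilon_0$ is very small, and we have not optimized it. It remains open which constant errors deterministic expressions can reach in polynomial time. It is also open whether a bound like that of Theorem 3 holds for CHARE targets with error $1/n$. For those, we prove only the quasi-polynomial bound of Theorem 2.
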